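\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}

\title{\bf A Markov Lemma for Arbitrary Encoders and a Converse for
Binning Under Multiple Access Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two encoders that separately map correlated memoryless covertexts to
auxiliary codewords, as in the inner bound of Zhong, Wang, Alajaji and Linder for
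public information embedding. The Markov lemma behind that bound concerns random
codebooks. We prove a Markov lemma for arbitrary encoders of nearly minimum rate
whose codewords are typical with their own covertexts. For a strictly positive
covertext distribution on finite alphabets, the posterior of the covertexts given
both codewords is close in normalized divergence to the memoryless posterior of
the long Markov chain. If one backward test channel has linearly independent
rows, the four sequences are also jointly typical with high probability. Both
conclusions extend to nondegenerate Gaussian systems. For finite covertexts
without a common part, we determine all joint distributions attainable at minimum
rate. Finally, for a strictly positive covertext distribution, no choice of bins
of minimum size improves the inequalities of the inner bound, provided that the
stegotexts are formed letter by letter and the two codewords are jointly typical
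and are both decoded.
\end{abstract}

\section{Introduction}

In public multi-user information embedding, two users hide watermarks $W_1,W_2$
in correlated covertexts $\bU_1,\bU_2$ of length $n$. Each user sees only its own
covertext. The stegotexts $\bX_1,\bX_2$ pass through a multiple-access attack
channel, and the decoder sees only its output $\bY$. Zhong, Wang, Alajaji and
Linder \cite{ZWAL} proved an inner bound for this system by Gelfand--Pinsker
binning \cite{GP}. Watermark $W_i$ selects a bin of about $e^{nI(U_i;T_i)}$
auxiliary codewords, from which user $i$ picks a codeword $\bT_i$ typical with
$\bU_i$.

The delicate step is to show that $(\bT_1,\bU_1,\bU_2,\bT_2)$ is typical for the
long Markov chain $T_1\to U_1\to U_2\to T_2$. For this purpose \cite{ZWAL} uses
independent random codebooks and a selection rule, taken from Oohama
\cite{Oohama}, in which each encoder anticipates the other. That paper also
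questions an earlier Gaussian argument of Sun and Yang \cite{Sun}, whose encoders
do not enforce joint typicality. This leaves two questions. Can badly matched
encoders violate the long Markov chain? Can well matched encoders, for instance
ones that share a codebook, exploit a violation to improve the inner bound?

Our main result (Theorem~\ref{th:main}) is an inequality whose constant does not
depend on $n$. Suppose that the covertext distribution is strictly positive, and
that each description alone leaves its own covertext close in divergence to a
product distribution. Then the two descriptions together leave the pair of
covertexts close to the product distribution obtained by applying Bayes' rule
letter by letter. The error is at most a constant times the sum of the two
separate errors. There is also a version for exponential moments, and a Gaussian
version with constant $(1+|\rho|)/(1-|\rho|)$, where $\rho$ is the correlation
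coefficient.

The difficulty is that conditioning on the second description selects an event
that is exponentially unlikely given the first. A divergence of $o(n)$ gives no
control on such an event. We therefore pass to a noisy sequence that makes the
covertexts conditionally independent, and study the posterior of one letter when
that letter of the noisy sequence is withheld. These posteriors combine by an
exact formula, and each of them can be controlled using one encoder alone.

Theorem~\ref{th:typ} deduces a Markov lemma for arbitrary encoders. If the
covertext distribution is strictly positive and one backward test channel has
linearly independent rows, then excess rate $\delta$ and separate typicality with
tolerance $\delta$ imply joint typicality with tolerance $O(\sqrt\delta)$, outside
an event of exponentially small probability. The same holds for Gaussian
covertexts with $|\rho|<1$ and nondegenerate Gaussian test channels.
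Theorem~\ref{th:set} treats all finite test channels. It shows that, when the
covertexts have no common part, minimum-rate encoders can attain exactly the joint
distributions obtained from long Markov chains by time sharing.
Theorem~\ref{th:conv} is a converse to the inequalities of \cite{ZWAL} within a
class of codes that have arbitrary bins of minimum size and decode both codewords.

The Markov lemma is due to Berger \cite{Berger} and Tung \cite{Tung}. The versions
for two encoders known to us \cite{HK,Oohama,EK,Lim} average over a random
codebook or assume a randomized choice of codeword. For a single arbitrary
encoder, Weissman and Ordentlich \cite{WO} determined the empirical statistics of
good source codes, and Schieler and Cuff \cite{SC} showed that their backward
channel is nearly memoryless. That conclusion is the hypothesis of our
Theorem~\ref{th:main}. Shirani and Pradhan \cite{SP} showed that single-letter
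random code ensembles lose the correlation between separate encoders. Our results
show that, without a common part, such a loss is forced by the rate alone. Gains
from common and nearly common parts appear in \cite{WKA}, and coset codes that
decode only a sum can exceed the binning bound \cite{PZ,PP}. Auxiliary sources
that create conditional independence come from the converses of Ozarow
\cite{Ozarow} and of Wagner and Anantharam \cite{WA}. Lemma~\ref{lem:loo} below is
in the spirit of results on the extrinsic information of good channel codes
\cite{PSS}.

Section~\ref{sec:res} states the results, and Section~\ref{sec:proof} proves
Theorem~\ref{th:main}. Section~\ref{sec:con} contains concluding remarks. The
other proofs are in the Appendix.

\section{Problem Formulation and Main Results}\label{sec:res}

Logarithms are natural, $h$ is the binary entropy, and $\|\cdot\|$ is the $\ell_1$
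norm. Alphabets are finite except in statements about Gaussian covertexts. The
output distribution of a channel $\Gamma$ with input distribution $a$ is
$a\Gamma$. The index $i\in\{1,2\}$ denotes a user and $j\le n$ a letter. Omitting
$i$ denotes the pair, as in $\bU=(\bU_1,\bU_2)$.

The pairs $(U_{1j},U_{2j})$ are i.i.d.\ with distribution $Q$, whose marginals
$Q_1,Q_2$ are strictly positive. We call $Q$ \emph{indecomposable} if there is no
common part, that is, no nonconstant random variable that is a function of $U_1$
and also of $U_2$. Put
\[
G(u_1,u_2)=\frac{Q(u_1,u_2)}{Q_1(u_1)Q_2(u_2)},
\]
and let $G_{\min},G_{\max}$ be its extreme values. For distributions $a$ on
$\mathcal U_1$ and $b$ on $\mathcal U_2$, define
\[
Z(a,b)=\sum_{u_1,u_2}a(u_1)b(u_2)G(u_1,u_2),\qquad
(a\star b)(u_1,u_2)=\frac{a(u_1)b(u_2)G(u_1,u_2)}{Z(a,b)} .
\]
If separate observations of $U_1$ and $U_2$ give posteriors $a$ and $b$, then
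together they give the posterior $a\star b$.

\begin{definition}
\emph{Separate descriptions} are finite-valued random variables $M_1,M_2$ whose
conditional distribution given $\bU$ has the form $P(m_1|\bu_1)P(m_2|\bu_2)$. A
\emph{product model} assigns to each $m_i$ a distribution
$k_i=k_{i1}\times\dots\times k_{in}$ with $P_{\bU_i|M_i=m_i}\ll k_i$. The
\emph{combined model} is $\nu=\prod_j(k_{1j}\star k_{2j})$. We suppress the
dependence of $k_i$ on $M_i$ and of $\nu$ on $M$, and set
\[
\ell_i=\log\frac{P(\bU_i|M_i)}{k_i(\bU_i)},\qquad
\ell=\log\frac{P(\bU|M)}{\nu(\bU)},\qquad
\kappa_i=\E\ell_i,\qquad \kappa=\E\ell .
\]
\end{definition}

Thus $\kappa_i$ and $\kappa$ are conditional divergences between the true
posteriors and their models.

\begin{definition}
A distribution $a$ on $\mathcal U_1$ has \emph{gap} $g$ if
$D(eQ_{U_2|U_1}\|aQ_{U_2|U_1})\le(1-g)D(e\|a)$ for all $e\ll a$. The definition on
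$\mathcal U_2$ is symmetric.
\end{definition}

If $Q>0$, every distribution has gap $G_{\min}$. This follows from convexity of
divergence, since $Q(u_2|u_1)\ge G_{\min}Q_2(u_2)$. If $Q$ is indecomposable,
every strictly positive distribution has a positive gap, by the strong data
processing theorem of Ahlswede and G\'acs \cite{AG}.

\begin{theorem}[Combining posteriors]\label{th:main}
The following hold for every $n$, all separate descriptions and all product models.
\begin{enumerate}
\item[(a)] If every $k_{ij}$ has gap $g>0$, then
$\kappa\le(1+2G_{\max}/g)(\kappa_1+\kappa_2)$.
\item[(b)] Suppose that $Q>0$. Put $q=\min_{i,u}Q_i(u)$ and
$C_0=1+2/(qG_{\min})^2$. Then
\begin{equation}\label{eq:main}
\kappa\le C_0(\kappa_1+\kappa_2),\qquad
\E e^{\ell/(4C_0)}\le\bigl(\E e^{\ell_1}\,\E e^{\ell_2}\bigr)^{1/4}.
\end{equation}
\item[(c)] Suppose that $Q$ is Gaussian with zero means, unit variances and
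correlation $|\rho|<1$. Let $k_i=\mathcal N(\bt_i,D_iI)$, where
$\bt_i\in\mathbb R^n$ and $D_i\in(0,1]$ may depend on $m_i$. Then \eqref{eq:main}
holds, with densities in place of probabilities, for $C_0=(1+|\rho|)/(1-|\rho|)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}.

\begin{remark}
Take $k_{ij}=P_{U_{ij}|M_i}$. The closest product distribution to a posterior is
the product of its marginals. For $Q>0$, part (a) therefore gives
\[
\sum_jH(U_{1j},U_{2j}|M)-H(\bU|M)\le
\Bigl(1+\frac{2G_{\max}}{G_{\min}}\Bigr)
\sum_{i=1}^2\Bigl[\sum_jH(U_{ij}|M_i)-H(\bU_i|M_i)\Bigr].
\]
\end{remark}

Now fix test channels $P_{T_i|U_i}$ in which every letter $t_i$ has positive
probability. Let $P^*=QP_{T_1|U_1}P_{T_2|U_2}$ be the long Markov chain. All
single-letter information quantities refer to $P^*$. Let $K_i=P^*_{U_i|T_i}$ be
the backward channel, with rows $K_i(\cdot|t)$. Note that
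\begin{equation}\label{eq:post}
P^*_{U|T}(\cdot|t_1,t_2)=K_1(\cdot|t_1)\star K_2(\cdot|t_2).
\end{equation}
We call $P^*$ \emph{regular} if either $Q>0$, or $Q$ is indecomposable and both
test channels are strictly positive. In both cases $P^*_{T_1T_2}>0$.

\begin{definition}
A pair $(\bu_i,\bt_i)$ is \emph{$\delta$-typical} if its type is within distance
$\delta$ of $P^*_{U_iT_i}$ and vanishes wherever $P^*_{U_iT_i}$ does. A
\emph{$\delta$-encoder} is any map $\bU_i\mapsto\bT_i$ with at most
$e^{n(I(U_i;T_i)+\delta)}$ values. Let $A_i$ be the event that $(\bU_i,\bT_i)$ is
$\delta$-typical, and let $A=A_1\cap A_2$. A sequence of pairs of
$\delta_n$-encoders is \emph{minimal} if $\delta_n\to0$ and $\Pr(A)\to1$.
\end{definition}

The two encoders may be designed together, and may be identical. Let $\widehat P$
be the joint type of $(\bT_1,\bU_1,\bU_2,\bT_2)$, and put
\[
\alpha=\|\widehat P-\widehat P_{T_1T_2}P^*_{U|T}\|,\qquad
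\beta=\|\widehat P-P^*\| .
\]

\begin{theorem}[Markov lemma for arbitrary encoders]\label{th:typ}
Let $P^*$ be regular. There is a constant $C$, depending only on $P^*$, such that
the following hold for all $n$, all $\delta,\tau\in(0,1]$ and all pairs of
$\delta$-encoders.
\begin{enumerate}
\item[(a)] $\Pr(A,\ \alpha>\tau)\le C\bigl(\delta+n^{-1}\log(n+1)\bigr)/\tau^2$.
\item[(b)] If $Q>0$, then
$\Pr(A,\ \alpha>\tau)\le C(n+1)^C\exp\{n(C\delta-\tau^2/C)\}$.
\item[(c)] If $K_1$ or $K_2$ has linearly independent rows, then (a) and (b) hold
with $\beta$ in place of $\alpha$.
\end{enumerate}
The bound in (b) also holds for $\beta$ when $Q$ is Gaussian as in
Theorem~\ref{th:main}(c) and $K_i(\cdot|t)=\mathcal N(t,D_i)$ with $0<D_i<1$. In
that case typicality and $\beta$ compare matrices of second moments in place of
distributions.
\end{theorem}

The proof is in Appendix~\ref{app:typ}.

\begin{remark}
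Under the hypothesis of (c), and in the Gaussian case, joint typicality needs
neither the random codebooks nor the selection rule of \cite[Lemma~3]{ZWAL}. The
price is that the tolerance grows from $\delta$ to $O(\sqrt\delta)$. In
particular, apply one minimal quantizer to a source and to a slightly noisy copy
of it. The joint type of the two outputs is then that of two independently drawn
codebooks, however small the fixed noise level is.
\end{remark}

For general test channels, let $\mathcal P_i$ be the set of distributions $p$ on
$\mathcal T_i$ with $pK_i=Q_i$. Let $\mathcal L$ consist of those convex
combinations of the long Markov chains
\begin{equation}\label{eq:chain}
p_1(t_1)K_1(u_1|t_1)\,G(u_1,u_2)\,p_2(t_2)K_2(u_2|t_2),\qquad p_i\in\mathcal P_i,
\end{equation}
whose $T_i$-marginal is $P^*_{T_i}$ for $i=1,2$.

\begin{theorem}[Attainable distributions]\label{th:set}
If $Q$ is indecomposable, then for all test channels the set of limits of
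$\E\widehat P$ along minimal sequences is exactly $\mathcal L$. If $Q$ is
decomposable, there are strictly positive test channels with
$\mathcal L=\{P^*\}$ and a minimal sequence with $\bT_1=\bT_2$, so that $\beta$ is
bounded away from zero.
\end{theorem}

The proof is in Appendix~\ref{app:set}.

\begin{remark}
The rank condition in Theorem~\ref{th:typ}(c) is necessary. If $v_iK_i=0$ with
$v_i\ne0$ for both $i$, mix equally the two choices $p_i=P^*_{T_i}+sv_i$ and
$p_i=P^*_{T_i}-sv_i$, with $s>0$ small. For regular $P^*$ this gives a member of
$\mathcal L$ other than $P^*$.
\end{remark}

We return to embedding. Extend $P^*$ by channels $P_{X_i|U_iT_i}$ and a memoryless
attack channel $P_{Y|X_1X_2}$. The watermarks are uniform, have rates at least
$R_1,R_2$, and are independent of each other and of $\bU$.

\begin{definition}
A sequence of \emph{minimal binning codes} consists of maps
$\bT_i=\varphi_i(W_i,\bU_i)$ and decoders with the following properties. Each
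$\varphi_i(w_i,\cdot)$ is a $\delta_n$-encoder, $\delta_n\to0$ and $\Pr(A)\to1$.
The stegotext $\bX_i$ is generated from $(\bU_i,\bT_i)$ letter by letter through
$P_{X_i|U_iT_i}$, independently for the two users. The decoder recovers
$(W_1,W_2,\bT_1,\bT_2)$ from $\bY$ with error probability tending to zero.
\end{definition}

\begin{theorem}[Converse for binning]\label{th:conv}
Let $P^*$ be regular. Consider minimal binning codes for which the type of
$(\bT_1,\bT_2)$ tends to $P^*_{T_1T_2}$ in probability. This condition is automatic
if $K_1$ or $K_2$ has linearly independent rows. Then
\begin{align}
R_1&\le I(T_1;T_2,Y)-I(U_1;T_1),\label{eq:r1}\\
R_2&\le I(T_2;T_1,Y)-I(U_2;T_2),\label{eq:r2}\\
R_1+R_2&\le I(T_1,T_2;Y)-I(U_1,U_2;T_1,T_2).\label{eq:r3}
\end{align}
\end{theorem}

These are the inequalities of \cite[Theorem~1]{ZWAL}, for the same test channels.
The proof is in Appendix~\ref{app:conv}.

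\begin{remark}
Recovery of the codewords cannot be dropped. For independent uniform binary
covertexts, $Y=X_1\oplus X_2$ and Hamming distortion $D<1/2$, the coset codes of
\cite{PZ} have minimal bins and sum rate $h(D)$, whereas \eqref{eq:r3} gives
$2h(D)-\log2$. Regularity cannot be dropped either. Let $U_1=U_2$ be a uniform
bit, let $X_i=T_i$ be a noisy copy of it, and let $Y=X_1$. At zero rates the users
may share one bin. Then both codewords are recovered, although the right side of
\eqref{eq:r2} is negative.
\end{remark}

Theorem~\ref{th:main} also settles a case of robust distributed source coding
\cite{CB}, namely the distributed counterpart of multiple descriptions with no
excess marginal rate \cite{ZB}. Here the codes are unrestricted.

\begin{corollary}\label{cor}
Let $Q>0$ and $0<D_i<(|\mathcal U_i|-1)\min_uQ_i(u)$. Let $P_{T_i|U_i}$ attain the
Hamming rate-distortion function of $U_i$ at $D_i$. Consider any two separate
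fixed-rate source codes whose rates tend to these rate-distortion values and whose
expected distortions are at most $D_i+o(1)$. For any bounded distortion measure
$d_0$ with a finite reproduction alphabet, the least expected distortion of a
decoder that receives both descriptions tends to
$\min_\psi\E_{P^*}d_0\bigl(U_1,U_2,\psi(T_1,T_2)\bigr)$.
\end{corollary}

\noindent{\bf Example.} Let $U_1,U_2$ be uniform bits that differ with probability
$\epsilon\le1/4$. Theorem~\ref{th:main}(a) gives
$\kappa\le(1+2/\epsilon)(\kappa_1+\kappa_2)$. We show that, as $\epsilon\to0$, this
constant is optimal up to a factor $O(\log(1/\epsilon))$.

Put $n=\lfloor1/(2\epsilon)\rfloor$. The greedy covering argument gives a code of
covering radius at most $n/4$ with $L\le n^{O(1)}2^ne^{-nh(1/4)}$ words. Let both
users apply the same nearest-codeword map, with $M_i=\bT_i$. Let $k_i$ flip each
letter of $\bT_i$ with probability $1/4$. Then
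\[
\kappa_i\le nh(1/4)-n\log2+\log L=O(\log n).
\]
Let $B$ be the event that $\bT_1=\bT_2$ and that $\bU_1$ differs from $\bT_1$ in at
least $n/5$ places. The covertexts agree with probability at least $1/2$, and balls
of radius $n/5$ around the codewords cover a fraction $o(1)$ of the cube. Hence
$\Pr(B)\ge1/2-o(1)$. When $\bT_1=\bT_2$, the model $\nu$ gives $U_{1j}\ne T_{1j}$
probability $(1+2\epsilon)/(10-4\epsilon)\le1/6$. By Hoeffding's inequality it gives
$B$ probability at most $e^{-n/450}$. Data processing now yields
$\kappa\ge\Pr(B)\,n/450-\log2$, so
$\kappa/(\kappa_1+\kappa_2)=\Omega\bigl(1/(\epsilon\log(1/\epsilon))\bigr)$.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We begin with two lemmas. For a distribution $a$ and a weight $w\ge0$, write
$a(w)=\sum_ua(u)w(u)$ and $a^w=aw/a(w)$. When $w$ is the likelihood of a channel
output $v$, we write $a^v$ for this posterior. The first lemma is the perturbation
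argument of Holley and Stroock \cite{HS}.

\begin{lemma}\label{lem:hs}
If $e\ll k$ and $e(w)>0$, then $e(w)\,D(e^w\|k^w)\le(\max w)\,D(e\|k)$.
\end{lemma}

\begin{proof}
The left side equals
$\min_{c>0}\sum_uw(u)\bigl[e(u)\log\frac{e(u)}{ck(u)}-e(u)+ck(u)\bigr]$, with the
minimum at $c=e(w)/k(w)$. Each bracket is nonnegative. Take $c=1$ and bound $w$ by
its maximum.
\end{proof}

Let $\bV_{-j}$ denote a sequence $\bV$ with its $j$th letter removed.

\begin{lemma}\label{lem:loo}
Let $\bV$ be the output of a memoryless channel $\Gamma_i$ with input $\bU_i$, and
let $M_i\to\bU_i\to\bV$ be a Markov chain. Define the random quantities
\[
e_{ij}=P_{U_{ij}|M_i,\bV_{-j}},\qquad
\Lambda_i=D\bigl(P_{\bU_i|M_i,\bV}\,\big\|\,k_i^{\bV}\bigr),\qquad
\ell_i'=\log\frac{P(\bV|M_i)}{(k_i\Gamma_i^n)(\bV)} .
\]
Then
\begin{gather}
\Lambda_i=\E[\ell_i|M_i,\bV]-\ell_i',\label{eq:l1}\\
\sum_jD\bigl(e_{ij}^{V_j}\big\|k_{ij}^{V_j}\bigr)\le\Lambda_i,\label{eq:l2}\\
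\sum_j\E\bigl[D(e_{ij}\|k_{ij})-D(e_{ij}\Gamma_i\|k_{ij}\Gamma_i)\bigr]
\le\E\Lambda_i\le\kappa_i .\label{eq:l3}
\end{gather}
\end{lemma}

\begin{proof}
Bayes' rule gives \eqref{eq:l1}. Given $(M_i,\bV_{-j})$, the letter $V_j$ is
obtained from $U_{ij}$ through $\Gamma_i$. So the $j$th marginal of
$P_{\bU_i|M_i,\bV}$ is $e_{ij}^{V_j}$. Also $k_i^{\bV}=\prod_jk_{ij}^{V_j}$, and
divergence from a product is at least the sum of the marginal divergences. This
proves \eqref{eq:l2}. By the chain rule, the average of the $j$th term of
\eqref{eq:l2} over $V_j\sim e_{ij}\Gamma_i$ is the $j$th bracket in \eqref{eq:l3}.
Finally, $\E\ell_i'\ge0$ because it is a divergence.
\end{proof}

\subsection{Outline of Proof}

Put $\Delta=D(P_{\bU|M}\|\nu)=\E[\ell|M]$, a function of $M$. We choose $\bV$ so
that the covertexts are independent given $\bV$. The chain rule then splits
$\Delta$ into $\Lambda_1$, $\Lambda_2$ and a divergence involving only $\bV$. We
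bound this last term by the divergences $D(e_{ij}\|k_{ij})$, and these in turn by
$\Lambda_1$ and $\Lambda_2$. Part (a) does this on average. Parts (b) and (c) do it
for every value of $M$, which gives the exponential moment. Each part uses its own
choice of $\bV$.

\subsection{The Auxiliary Sequence}

Let $V$ be any random variable given which $U_1$ and $U_2$ are independent. Let
$\Gamma$ be the channel from $(U_1,U_2)$ to $V$, and $\Gamma_i$ the channel from
$U_i$ to $V$. Generate $\bV$ from $\bU$ through $\Gamma^n$, independently of $M$
given $\bU$. Lemma~\ref{lem:loo} then applies to both users.

Conditional independence is the identity
\begin{equation}\label{eq:ci}
G(u_1,u_2)\,\Gamma(v|u_1,u_2)=\Gamma_1(v|u_1)\,\Gamma_2(v|u_2)/P_V(v).
\end{equation}
It shows that the posterior of $\nu$ given $\bV$ is $k_1^{\bV}\times k_2^{\bV}$.
The true posterior also factors:
$P_{\bU|M,\bV}=P_{\bU_1|M_1,\bV}\times P_{\bU_2|M_2,\bV}$. The chain rule gives
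\begin{equation}\label{eq:split}
\Delta=D(P_{\bV|M}\|\nu\Gamma^n)+\E[\Lambda_1+\Lambda_2|M].
\end{equation}

Fix $j$ and condition on $\bV_{-j}$. The pair $(U_{1j},U_{2j})$ still has
distribution $Q$. This pair, the other letters of $\bU_1$, and the other letters
of $\bU_2$ are mutually independent. Hence
\begin{align}
P(u_1,u_2,m_1,m_2|\bV_{-j})
&=Q(u_1,u_2)\prod_iP(m_i|U_{ij}=u_i,\bV_{-j})\notag\\
&=G(u_1,u_2)\prod_iP(m_i|\bV_{-j})\,e_{ij}(u_i).\label{eq:loo}
\end{align}
Thus the posterior of $(U_{1j},U_{2j})$ given $(M,\bV_{-j})$ is exactly
$e_{1j}\star e_{2j}$. Moreover,
\begin{equation}\label{eq:dens}
P(m_1,m_2|\bV_{-j})=P(m_1|\bV_{-j})\,P(m_2|\bV_{-j})\,Z(e_{1j},e_{2j}).
\end{equation}

The distribution $\nu\Gamma^n$ is a product. Expand the first term of
\eqref{eq:split} by the chain rule. By convexity, conditioning $V_j$ on all of
$\bV_{-j}$, in place of the earlier letters, can only increase the $j$th term.
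Data processing through $\Gamma$ then gives
\begin{equation}\label{eq:tens}
D(P_{\bV|M}\|\nu\Gamma^n)\le
\sum_j\E\bigl[D(e_{1j}\star e_{2j}\|k_{1j}\star k_{2j})\,\big|\,M\bigr].
\end{equation}
Write $d_{ij}=D(e_{ij}\|k_{ij})$. Lemma~\ref{lem:hs} with weight $G$ gives
\begin{equation}\label{eq:hs}
Z(e_{1j},e_{2j})\,D(e_{1j}\star e_{2j}\|k_{1j}\star k_{2j})
\le G_{\max}(d_{1j}+d_{2j}).
\end{equation}

\subsection{Bounding $\E\Delta$}\label{sec:coin}

Let $V=(S,U_S)$, where $S$ is uniform on $\{1,2\}$ and independent of $(U_1,U_2)$.
This device is familiar from parallel repetition \cite{Raz}. Given $V$, one of
$U_1,U_2$ is constant, so they are conditionally independent. The gap hypothesis
gives $D(e_{ij}\Gamma_i\|k_{ij}\Gamma_i)\le(1-g/2)d_{ij}$. By \eqref{eq:l3},
\[
\sum_j\E d_{ij}\le2\kappa_i/g .
\]
Take expectations in \eqref{eq:tens}. The factor $Z(e_{1j},e_{2j})$ needed for
\eqref{eq:hs} is supplied by \eqref{eq:dens}, and $d_{ij}$ depends only on
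$(M_i,\bV_{-j})$. Therefore
\[
\E D(P_{\bV|M}\|\nu\Gamma^n)\le G_{\max}\sum_j\E(d_{1j}+d_{2j})
\le\frac{2G_{\max}}g(\kappa_1+\kappa_2).
\]
With \eqref{eq:split} and $\E\Lambda_i\le\kappa_i$, this proves (a).

\subsection{Bounding $\Delta$ Pointwise}

We show that in cases (b) and (c), for a suitable $V$,
\begin{equation}\label{eq:point}
\Delta\le C_0\,\E[\Lambda_1+\Lambda_2|M].
\end{equation}

\emph{Finite alphabets.} Put $\theta=G_{\min}/2$. Draw $V=(V^{(1)},V^{(2)})$ from
\[
\bigl(Q-(2\theta-\theta^2)\,Q_1\times Q_2\bigr)/(1-\theta)^2,
\]
which is a distribution with marginals $Q_1,Q_2$. Independently for each $i$, let
$U_i=V^{(i)}$ with probability $1-\theta$, and otherwise draw $U_i$ afresh from
$Q_i$. Then $(U_1,U_2)\sim Q$. As a function of $u$, the likelihood
$\Gamma_i(v|u)$ is proportional to
\[
w(u)=\theta+(1-\theta)\mathbf 1\{u=v^{(i)}\}/Q_i(u)\in[\theta,1/q].
\]
Apply Lemma~\ref{lem:hs} to $e_{ij}^{V_j}$ and $k_{ij}^{V_j}$ with weight $1/w$.
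It gives $d_{ij}\le D(e_{ij}^{V_j}\|k_{ij}^{V_j})/(\theta q)$. By \eqref{eq:l2},
$\sum_jd_{ij}\le\Lambda_i/(\theta q)$ at every sample point. Since
$Z(e_{1j},e_{2j})\ge G_{\min}$ and $G_{\max}\le1/q$, inequality \eqref{eq:point}
follows from \eqref{eq:split}, \eqref{eq:tens} and \eqref{eq:hs}.

\emph{Gaussian covertexts.} Changing the sign of $U_2$ if necessary, assume
$\rho\ge0$. Write $U_i=\sqrt\rho\,V+\sqrt{1-\rho}\,N_i$ with independent standard
Gaussian $V,N_1,N_2$. Then $\Gamma_i(\cdot|u)=\mathcal N(\sqrt\rho\,u,1-\rho)$.
Equations \eqref{eq:l1}, \eqref{eq:ci} and \eqref{eq:split} hold for densities. All
divergences in them are finite, because $M$ takes finitely many values.

By \eqref{eq:ci}, $\nu\Gamma^n$ is proportional to
$(k_1\Gamma_1^n)(k_2\Gamma_2^n)/P_{\bV}$. It is therefore Gaussian, with inverse
variance $\sum_i(1-\rho+\rho D_i)^{-1}-1\ge1$ in each coordinate. Likewise
$P_{\bV|M}$ is proportional to $P_{\bV|M_1}P_{\bV|M_2}/P_{\bV}$. Its density
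relative to $\nu\Gamma^n$ is thus proportional to $e^{\ell_1'+\ell_2'}$. Gross's
logarithmic Sobolev inequality \cite{Gross} states that
$D(P\|\gamma)\le\frac{\sigma^2}2\E_P|\nabla\log(dP/d\gamma)|^2$ for a Gaussian
$\gamma$ with covariance $\sigma^2I$. Taking gradients in $\bv$, we get
\[
D(P_{\bV|M}\|\nu\Gamma^n)\le\E\bigl[|\nabla\ell_1'|^2+|\nabla\ell_2'|^2\,\big|\,M\bigr].
\]
Differentiation under the integral gives
$\nabla\ell_i'=\sqrt\rho\,\mathbf b_i/(1-\rho)$, where $\mathbf b_i$ is the mean of
$P_{\bU_i|M_i,\bV}$ minus the mean of $k_i^{\bV}$. The Gaussian $k_i^{\bV}$ has
inverse variance $1/D_i+\rho/(1-\rho)\ge1/(1-\rho)$. Testing the divergence
against linear functions gives $\Lambda_i\ge|\mathbf b_i|^2/(2(1-\rho))$. Hence
$|\nabla\ell_i'|^2\le2\rho\Lambda_i/(1-\rho)$, and \eqref{eq:split} gives
\eqref{eq:point} with $C_0=1+2\rho/(1-\rho)$.

\subsection{Bounding the Exponential Moment}

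The expectation of \eqref{eq:point} gives the first inequality in \eqref{eq:main}.
For the second, note that $P(\bu|m)$ is proportional to
$P(\bu_1|m_1)P(\bu_2|m_2)\prod_jG(u_{1j},u_{2j})$. So $\ell-\ell_1-\ell_2$ is a
function of $M$, and equals $\Delta-\E[\ell_1+\ell_2|M]$. Given $(M_i,\bV)$, the
sequence $\bU_i$ is independent of the other description. Thus \eqref{eq:l1} gives
$\E[\Lambda_i|M]=\E[\ell_i-\ell_i'|M]$. By \eqref{eq:point},
\[
\ell\le\sum_{i=1}^2\Bigl(\ell_i+(C_0-1)\,\E[\ell_i|M]+C_0\,\E[-\ell_i'|M]\Bigr).
\]
The six coefficients are nonnegative and sum to $4C_0$. H\"older's inequality and
the conditional Jensen inequality give
\[
\E e^{\ell/(4C_0)}\le\prod_i\bigl(\E e^{\ell_i}\bigr)^{1/4}\bigl(\E e^{-\ell_i'}\bigr)^{1/4}.
\]
Since $\E e^{-\ell_i'}\le1$, this proves (b) and (c). \qed

\section{Concluding Remarks}\label{sec:con}

For regular systems, separate encoders of minimum rate produce the same memoryless
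posterior as independent random codebooks, up to divergence $o(n)$. Suppose also
that one backward channel has linearly independent rows. A binning scheme with
letterwise stegotexts can then violate \eqref{eq:r1}--\eqref{eq:r3} only by using
bins above the minimum rate or by not recovering both codewords.

We have not determined the embedding capacity region, since
Theorem~\ref{th:conv} concerns a class of codes. We also do not know whether the
gap hypothesis in Theorem~\ref{th:main}(a) can be replaced by indecomposability
alone, as it can for the expected types in Theorem~\ref{th:set}.

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{th:typ}}\label{app:typ}

Constants $c,C'$ depend only on $P^*$. On $A_i$ put $M_i=\bT_i$ and
$k_{ij}=K_i(\cdot|T_{ij})$. Off $A_i$ put $M_i=\bot$ and $k_{ij}=Q_i$. By
regularity, the finitely many distributions used have a common positive gap.

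On $A_i$, typicality gives $k_i(\bU_i)/Q_i^n(\bU_i)\ge e^{n(I(U_i;T_i)-c\delta)}$.
Since $P(\bU_i|M_i)=Q_i^n(\bU_i)/P(M_i)$, each codeword contributes at most
$e^{-n(I(U_i;T_i)-c\delta)}$ to $\E e^{\ell_i}$. The value $\bot$ contributes at
most $1$. After enlarging $c$,
\begin{equation}\label{eq:single}
e^{\kappa_i}\le\E e^{\ell_i}\le2e^{cn\delta}.
\end{equation}

The event $A$ is determined by $M$. On $A$, equation \eqref{eq:post} shows that
$\nu$ is the memoryless channel $P^*_{U|T}$ applied to $\bT$. Let $N$ be the
product of the four alphabet sizes. The method of types and Pinsker's inequality
give
\begin{equation}\label{eq:types}
\E_\nu e^{n\alpha^2/2}\le(n+1)^N ,
\end{equation}
where $\bT$ is held fixed and $\bU\sim\nu$.

\emph{Part (a).} By \eqref{eq:types} and the variational formula for divergence,
$\frac n2\E[\alpha^2|M]\le\Delta+N\log(n+1)$ on $A$. Average this, and use
Theorem~\ref{th:main}(a), \eqref{eq:single} and Markov's inequality.

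\emph{Part (b).} Let $B$ be an event defined by $(\bU,\bT)$ whose $\nu$-probability
is at most $p$ for every value of $M$ in $A$. By Theorem~\ref{th:main}(b) and
\eqref{eq:single}, for every $x$,
\begin{equation}\label{eq:transfer}
\Pr(A\cap B)\le\Pr(\ell>x)+e^xp\le\sqrt2\,e^{cn\delta/2-x/(4C_0)}+e^xp .
\end{equation}
Take $B=\{\alpha>\tau\}$, $p=(n+1)^Ne^{-n\tau^2/2}$ and $x=n\tau^2/4$.

\emph{Part (c).} Suppose that $K_2$ has linearly independent rows. Consider the
linear map that sends a signed measure $J$ on $\mathcal T_1\times\mathcal T_2$ to
the $(T_1,U_2)$-marginal of $JP^*_{U|T}$. Its value at $(t_1,u_2)$ is
\[
\Bigl[\sum_{u_1}K_1(u_1|t_1)G(u_1,u_2)\Bigr]
\sum_{t_2}\frac{J(t_1,t_2)\,K_2(u_2|t_2)}{Z(K_1(\cdot|t_1),K_2(\cdot|t_2))} .
\]
The bracket is positive by regularity, so the map is injective. Put
$\alpha'=\|\widehat P_{T_1U_1U_2}-\widehat P_{T_1U_1}Q_{U_2|U_1}\|$. On $A$, the
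images of $\widehat P_{T_1T_2}$ and $P^*_{T_1T_2}$ differ by at most
$\alpha+\alpha'+\delta$. Hence $\beta\le C'(\alpha+\alpha'+\delta)$.

Given $(\bU_1,\bT_1)$, the sequence $\bU_2$ is the output of the memoryless channel
$Q_{U_2|U_1}$. As in \eqref{eq:types}, $\E e^{n\alpha'^2/2}\le(n+1)^N$, so
$\alpha'$ satisfies the bounds in (a) and (b). If $\delta>\tau/(3C')$, the claimed
bounds for $\beta$ exceed $1$ for large $C$. Otherwise $\beta>\tau$ forces $\alpha$
or $\alpha'$ to exceed $\tau/(3C')$, and a union bound finishes the proof.

\emph{Gaussian case.} The ratio $k_i(\bU_i)/Q_i^n(\bU_i)$ depends only on empirical
second moments, so \eqref{eq:single} still holds. Theorem~\ref{th:main}(c) then
gives \eqref{eq:transfer}. Let $\Sigma_Q$ be the covariance matrix of $Q$, and put
\[
\Sigma=\bigl(\Sigma_Q^{-1}+\mathrm{diag}(1/D_i-1)\bigr)^{-1},\qquad
F=\Sigma\,\mathrm{diag}(1/D_i).
\]
The matrix $F$ is invertible, and $P^*_{U|T=t}=\mathcal N(Ft,\Sigma)$. Regard
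$\bU$ and $\bT$ as $2\times n$ matrices, and put $\bN=\bU-F\bT$. On $A$ we have
$|\bT_i|^2\le2n$. Gaussian tail bounds show that
\[
\|\bN\bN^\top/n-\Sigma\|\le\tau,\qquad\|\bN\bT^\top/n\|\le\tau
\]
except with $\nu$-probability $C'e^{-n\tau^2/C'}$. Transfer this to the true
distribution by \eqref{eq:transfer} with $x=n\tau^2/(2C')$. Also
$\|\bU\bU^\top/n-\Sigma_Q\|\le\tau$ except with probability $C'e^{-n\tau^2/C'}$.
These three estimates imply
\[
\bT\bT^\top/n=F^{-1}(\Sigma_Q-\Sigma)F^{-\top}+O(\tau),\qquad
\bU\bT^\top/n=F\,\bT\bT^\top/n+O(\tau).
\]
The second moments of $P^*$ satisfy these equations without the error terms. So
$\beta=O(\tau)$, and rescaling $\tau$ completes the proof. \qed

\section{Proof of Theorem \ref{th:set}}\label{app:set}

\emph{Achievability.} Write a member of $\mathcal L$ as a finite mixture of
distributions \eqref{eq:chain}, and divide the block in the same proportions. On
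each part use independent random codebooks at rates slightly above
$H(U_i)-\sum_tp_i(t)H(K_i(\cdot|t))$. The usual covering and Markov lemmas
\cite[Section~12.1]{EK} give codebooks whose joint type on that part tends in
probability to \eqref{eq:chain}. The rates are affine in $p_i$, and the $p_i$
average to $P^*_{T_i}$. Letting the slack tend to zero slowly gives a minimal
sequence.

\emph{Converse.} Define $M_i$ and $k_i$ as in Appendix~\ref{app:typ}. The bound
\eqref{eq:single} did not use regularity, so $\kappa_i=o(n)$. Off $A_i$, replace
every $T_{ij}$ by a new letter $\bot$ with $K_i(\cdot|\bot)=Q_i$. This changes
$\E\widehat P$ by $o(1)$.

Take $\bV$ as in Section~\ref{sec:coin}. Let $\pi_{ij}$ be the conditional
distribution of $(T_{ij},U_{ij})$ given $\bV_{-j}$. Its second marginal is $Q_i$;
call its first marginal $p_{ij}$. By \eqref{eq:loo},
$\E\widehat P=\frac1n\sum_j\E[\pi_{1j}\,G\,\pi_{2j}]$. We claim that for all
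$i,t,u$,
\begin{equation}\label{eq:claim}
\sum_j\E\bigl(\pi_{ij}(t,u)-p_{ij}(t)K_i(u|t)\bigr)^2=o(n).
\end{equation}
Granting this, choose $j$ uniformly and pass to a subsequence along which the
distribution of $(p_{1j},p_{2j})$ converges weakly. By \eqref{eq:claim} and
$\Pr(A)\to1$, the limit is supported on $\mathcal P_1\times\mathcal P_2$. So the
limit of $\E\widehat P$ is a mixture of distributions \eqref{eq:chain}. Typicality
fixes its $T_i$-marginals, and it lies in $\mathcal L$.

We now prove \eqref{eq:claim}. Since $Q$ is indecomposable, its maximal
correlation $\rho$ is less than $1$ \cite{Wit}. The squared maximal correlation of
$(U_i,V)$ is at most $r=(1+\rho^2)/2<1$. Let $\bV'$ be obtained from $\bU_i$ by
keeping each letter independently with probability $r$ and erasing it otherwise.
Let $f$ be a function of the letters of $\bU_i$ other than the $j$th, with
Efron--Stein decomposition $f=\sum_Sf_S$. Conditional expectation through a
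memoryless channel preserves the orthogonality of the components, and multiplies
the norm of $f_S$ by at most the $|S|$th power of the maximal correlation
\cite[Section~2]{Mossel}. Therefore
\begin{equation}\label{eq:es}
\E\bigl(\E[f|\bV_{-j}]\bigr)^2\le\sum_Sr^{|S|}\,\E f_S^2
=\E\bigl(\E[f|\bV'_{-j}]\bigr)^2 .
\end{equation}
Put $\xi=\mathbf 1\{T_{ij}=t\}\bigl(\mathbf 1\{U_{ij}=u\}-K_i(u|t)\bigr)$, and let
$f$ be its conditional expectation given the other letters of $\bU_i$. The left
side of \eqref{eq:es} is then the $j$th term of \eqref{eq:claim}. By the
inequalities of Jensen and Pinsker, the right side is at most
\[
\E\bigl(\E[\xi|M_i,\bV'_{-j}]\bigr)^2
\le2\,\E D\bigl(P_{U_{ij}|M_i,\bV'_{-j}}\big\|k_{ij}\bigr).
\]
The erasure channel multiplies divergences by $r$. Applying \eqref{eq:l3} to $\bV'$
bounds the sum over $j$ by $2\kappa_i/(1-r)=o(n)$.

\emph{Decomposable $Q$.} There is a nonconstant bit $S$ that is a function of
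either covertext letter. Let $T_i$ be $S$ flipped with probability $1/4$. The two
rows of $K_i$ are distinct, hence linearly independent, so $\mathcal L=\{P^*\}$.
The covering lemma gives a quantizer of $S^n$ with rate
$I(S;T_1)+o(1)=I(U_i;T_i)+o(1)$ whose output is typical with $S^n$ with probability
tending to one. Let both users apply it. By conditional typicality its output is
also typical with each $\bU_i$, so the sequence is minimal. Here $\bT_1=\bT_2$,
whereas $P^*(T_1\ne T_2)=3/8$. \qed

\section{Proofs of Theorem \ref{th:conv} and Corollary \ref{cor}}\label{app:conv}

\emph{Theorem~\ref{th:conv}.} Apply Theorem~\ref{th:typ} for each value of
$(W_1,W_2)$ and average. Part (c) shows that the rank condition implies the
hypothesis on the type of $\bT$. Part (a) and that hypothesis show that
$\widehat P\to P^*$ in probability.

Put $M_i=(W_i,\bT_i)$ on $A_i$ and $M_i=(W_i,\bot)$ otherwise, with the product
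models of Appendix~\ref{app:typ}. These are separate descriptions, and
\eqref{eq:single} holds for each value of $W_i$. Theorem~\ref{th:main}(a) gives
$\E\Delta=o(n)$.

For a value of $M$ in $A$, the output $\bY$ is obtained from $\bU$ through a
memoryless channel determined by $\bT$. By data processing, the divergence of
$P_{\bY|M}$ from $\prod_jP^*_{Y|T}(\cdot|T_{1j},T_{2j})$ is at most $\Delta$. Hence
\[
H(\bY|M)\ge\E\Bigl[-\mathbf 1_A\sum_j\log P^*_{Y|T}(Y_j|T_{1j},T_{2j})\Bigr]-\E\Delta
=nH(Y|T)-o(n).
\]
The last step uses $\widehat P\to P^*$ and the fact that, on $A$, all letters lie
in the support of $P^*$. Subadditivity, concavity and continuity of entropy give
\[
H(\bY)\le nH(Y)+o(n),\quad H(\bY|M_2)\le nH(Y|T_2)+o(n),\quad
H(\bU|M)\le nH(U|T)+o(n).
\]
The bin size gives
$H(\bU|M_2)\ge nH(U)-nI(U_2;T_2)-o(n)=nH(U|T_2)-o(n)$. Fano's inequality gives
$H(M|\bY)=o(n)$, because $M$ is determined by $(W,\bT)$ and two indicator bits.

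Since $W_1$ is a function of $M_1$ and is independent of $(\bU,M_2)$,
\begin{align*}
nR_1\le H(M_1|\bU,M_2)
&\le I(M_1;\bY|M_2)-I(M_1;\bU|M_2)+o(n)\\
&\le n\bigl[I(T_1;Y|T_2)-I(T_1;U|T_2)\bigr]+o(n).
\end{align*}
Under the long Markov chain, $I(T_1;U|T_2)=I(T_1;U_1)-I(T_1;T_2)$. This proves
\eqref{eq:r1}, and \eqref{eq:r2} is symmetric. In the same way,
\[
n(R_1+R_2)\le H(M|\bU)\le I(M;\bY)-I(M;\bU)+o(n)\le n\bigl[I(T;Y)-I(T;U)\bigr]+o(n),
\]
which is \eqref{eq:r3}. \qed

\medskip
\emph{Corollary~\ref{cor}.} In the stated range the optimal backward channel has
$K_i(t|t)=1-D_i$ and equal off-diagonal entries, and it is invertible. Let $M_i$ be
the description, $\bT_i$ its reconstruction, and $k_{ij}=K_i(\cdot|T_{ij})$. The
quantity $-\log k_i(\bU_i)$ is an increasing affine function of the Hamming
distortion, so its expectation is at most $nH(U_i|T_i)+o(n)$. The rate bound gives
$H(\bU_i|M_i)\ge nH(U_i|T_i)-o(n)$. Thus $\kappa_i=o(n)$, and
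Theorem~\ref{th:main} gives $\kappa=o(n)$. Passing to marginals and using Pinsker's
inequality,
\begin{equation}\label{eq:marg}
\frac1n\sum_j\E\bigl\|P_{U_{1j}U_{2j}|M}-P^*_{U|T}(\cdot|T_{1j},T_{2j})\bigr\|\to0 .
\end{equation}
Every limit $J$ of $\E\widehat P_{T_1T_2}$ therefore satisfies
$\sum_tJ(t)P^*_{U|T}(\cdot|t)=Q$. By \eqref{eq:post}, positivity of $G$ and
invertibility of $K_1\otimes K_2$, the only solution is $J=P^*_{T_1T_2}$. The
optimal decoder minimizes the posterior expected distortion at each letter. This
minimum is a Lipschitz function of the posterior, so \eqref{eq:marg} gives the
stated limit. \qed

\end{document}
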